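# Saddle Points of the Online Gradient Method with Adaptive Momentum for a Two-Layer BP Neural Network: A Counterexample and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Xie studied convergence to stationary points of an online gradient method whose momentum term has length of order $\eta_m^2$, where $\eta_m$ is the learning rate. We show that "stationary point" cannot be improved to "local minimum", even for almost all initial weights. For a logistic neuron with two weights and nine suitably chosen samples, and for small initial learning rates, the method converges to a nondegenerate saddle from an open set of initial weights, whatever the order of the samples in each cycle. We then determine how much momentum is safe under independent uniform reshuffling, for harmonic and slower polynomial learning rates. The threshold is $\eta_m^{5/2}(\log\sum_{k<m}\eta_k)^{1/2}$. If the momentum is of smaller order, strict saddles are avoided almost surely for every smooth sigmoid with nonvanishing derivative, every training set and all initial weights. At any positive multiple of the threshold, avoidance fails for some training set when the initial learning rate is small.

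## 1. Introduction

The error function of a BP neural network is not convex, even for a single sigmoid neuron. A theorem on convergence to a stationary point therefore leaves open whether the limit is a minimum or a saddle.

Several convergence proofs for training with momentum choose the momentum coefficient adaptively, dividing by the length of the previous step. Rules of this kind were studied by Wu et al. [2] for batch training, by Zhang [3] for online training, and by Shao and Zheng [4] with a penalty term. Pan and Xie [1] allowed a new arrangement of the samples in every cycle. They use a harmonic learning rate $\eta_m$, and their momentum term is smaller than the gradient step by a factor of order $\eta_m$. Their analysis treats it as a vanishing error.

Earlier results suggest that such a method should avoid saddles. Gradient descent and the heavy-ball method do so from almost every initialization [5, 6], and stochastic approximation does so under excitation conditions on the noise [7, 8], also with momentum [9]. For random reshuffling, Beneventano [10] found a local escape mechanism. Qiu, Ma, Milzarek and Zhang [11] recently proved that, under smoothness and step-size conditions, random reshuffling without momentum avoids strict saddles from almost every initial point. Raimond and Tarrès [12] allow perturbations whose ratios to the noise amplitude are square summable. Their theorem does not apply directly here, because a reshuffled cycle has a bias of the same order $\eta_m^2$ as its noise.

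We show that the adaptive momentum of [1] destroys saddle avoidance. A sample that is almost fitted produces a very short step. The adaptive rule discards the length of this step and reuses its direction, so the next update is pushed by an amount of order $\eta_m^2$ towards the hyperplane on which the sample is fitted exactly. This is a relay feedback of the kind used in sliding-mode control [13], and it can hold the weights near the stable manifold of a saddle forever.

We also find the size of momentum at which the randomness of the arrangements overcomes this feedback. If the factor $\eta_m^2$ is replaced by $\eta_m^q$ with $q>1$, avoidance under uniform reshuffling holds for all logistic training sets exactly when $q\ge5/2$. For sigmoid neurons, the positive half goes beyond [11]: it holds from every initial point and tolerates momentum up to the optimal order.

Section 2 describes the algorithm and Section 3 states the results. Section 4 contains the proofs, which do not use the theorems of [1], and Section 5 concludes.

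## 2. Online gradient method with adaptive momentum

Let $g$ be the activation function and $\{(\xi^j,o^j)\}_{j=1}^J\subset\mathbb R^n\times\mathbb R$ the training set. Put

$$f_j(w)=\tfrac12\big(o^j-g(w\cdot\xi^j)\big)^2,\qquad E=\sum_{j=1}^Jf_j .$$

A *strict saddle* is a stationary point of $E$ at which the Hessian has a negative eigenvalue.

Initial weights $w^{-1},w^0$ are given. Cycle $m$ starts at $W_m=w^{mJ}$ and uses a permutation $\pi_m$ of the samples. For $i=1,\dots,J$, with $k=mJ+i-1$ and $j=\pi_m(i)$, the update is

$$w^{k+1}=w^k-\eta_m\nabla f_j(w^k)+\mu_m\|\nabla f_j(W_m)\|\,u^k. \tag{1}$$

Here $u^k=\Delta w^k/\|\Delta w^k\|$ with $\Delta w^k=w^k-w^{k-1}$, and $u^k=0$ if $\Delta w^k=0$. The factors $\mu_m\ge0$ are deterministic. The learning rates are

$$\eta_m=\eta_0(1+N\eta_0m)^{-\alpha},\qquad 0<\eta_0<1,\quad N>0,\quad 0<\alpha\le1. \tag{2}$$

The method of [1] is the case $\alpha=1$, $\mu_m=\eta_m^2$. We speak of *random reshuffling* when the $\pi_m$ are independent and uniform, and write $\mathcal F_m=\sigma(\pi_0,\dots,\pi_{m-1})$.

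Define

$$t_m=\frac1{\eta_0}+\sum_{k<m}\eta_k,\qquad \ell_m=\log t_m,\qquad \psi_m=\eta_m^{5/2}\sqrt{\ell_m}.$$

Then $\ell_m\sim\log\log m$ if $\alpha=1$, and $\ell_m\sim(1-\alpha)\log m$ if $\alpha<1$. From (2),

$$0\le\frac1{\eta_{m+1}}-\frac1{\eta_m}\le N,\qquad \sum_m\eta_m=\infty. \tag{3}$$

If $\eta_0\le N$, then $t_m\le\eta_0^{-1}(1+N\eta_0m)\le\eta_m^{-1/\alpha}$. Hence, for every $r>0$,

$$\sup_m\eta_m^r\ell_m\to0\quad\text{as }\eta_0\to0. \tag{4}$$

## 3. Main results

The first two assumptions correspond to those of [1].

**Assumption (A1).** $g\in C^2(\mathbb R)$, and $g,g',g''$ are bounded.

**Assumption (A2).** $E$ has finitely many stationary points.

**Assumption (A3).** $g'$ has no zeros.

Our example uses the logistic function $g(t)=1/(1+e^{-t})$, which satisfies (A1) and (A3). Write $w=(x,y)$. For $0<\varepsilon\le1$, let $\mathcal S_\varepsilon$ be the following training set.

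| $j$ | $\xi^j$ | $o^j$ |
|---|---|---|
| $1$ | $(\varepsilon,1)$ | $0.97$ |
| $2$ | $(-\varepsilon,1)$ | $0.97$ |
| $3,\dots,8$ | $(0,1)$ | $0.01$ |
| $9$ | $(\varepsilon,0)$ | $0.5$ |

Put $y^*=-\log3$ and $Y=[y^*-\frac32,\,y^*+\frac32]$. The interior of $Y$ contains $0$.

**Proposition 3.1** For $\mathcal S_\varepsilon$, Assumption (A2) holds and $E$ attains its minimum. The point $(0,y^*)$ is stationary, with Hessian $\operatorname{diag}(-7\varepsilon^2/3200,\ 9/32)$.

**Theorem 3.2** There is an absolute constant $c_0>0$ with the following property. Let $\mu_m=\eta_m^q$ with $1<q\le2$, let $\varepsilon\le c_0(1+N)^{-2}$, and let $\eta_0$ be sufficiently small in terms of $\varepsilon,N,q$. Then on $\mathcal S_\varepsilon$ the iteration (1) converges to the saddle $(0,y^*)$ for every sequence of permutations, every $w^{-1}$, and every $w^0=(x_0,y_0)$ with

$$|x_0|\le\tfrac12\sqrt\varepsilon\,\eta_0,\qquad y_0\in Y.$$

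Under random reshuffling, one training set works for all $N$, and much less momentum is needed.

**Theorem 3.3** There are absolute constants $\varepsilon_0,C_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, let $\eta_0$ be sufficiently small in terms of $\varepsilon,N,\alpha$, and suppose that

$$C_0(1+N)\,\varepsilon\,\psi_m\le\mu_m\le\eta_m^2\qquad(m\ge0). \tag{5}$$

Then on $\mathcal S_\varepsilon$, under random reshuffling,

$$\mathbb P\big(w^k\to(0,y^*)\big)\ge1-\eta_0$$

for every $w^{-1}$ and every $w^0=(x_0,y_0)$ with $|x_0|\le\frac12\varepsilon\eta_0^{3/2}$ and $y_0\in Y$.

By (4), the choice $\mu_m=\eta_m^2$ satisfies (5) for small $\eta_0$. Thus taking $N$ large and $\eta_0$ small, as in [1], does not remove the example.

**Theorem 3.4** Let (A1) and (A3) hold, and let $\mu_m=o(\psi_m)$. Under random reshuffling, for every training set, every learning rate (2) and all initial weights, the probability that (1) converges to a strict saddle is zero.

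**Corollary 3.5** Fix $N$ and $\alpha$, and consider a logistic neuron under random reshuffling.

(i) If $\mu_m=\eta_m^q$ with $q\ge5/2$, then strict saddles are avoided almost surely for all training sets and all initial weights.

(ii) Suppose that $\mu_m=\eta_m^q$ with $1<q<5/2$, or that $\mu_m=c\,\psi_m$ with any constant $c>0$. Then there is a training set satisfying (A2) such that, for all small $\eta_0$, the weights converge to a strict saddle with probability at least $1-\eta_0$ from every $w^0$ in a neighbourhood of the origin that depends on $\eta_0$.

## 4. Proofs

Let $T_{\pi,\eta}(w)$ denote the result of one cycle without momentum, started at $w$ with order $\pi$ and learning rate $\eta\le1$.

**Lemma 4.1** Under (A1), the map $T_{\pi,\eta}-\mathrm{id}$ has Lipschitz constant $O(\eta)$, and

$$W_{m+1}=T_{\pi_m,\eta_m}(W_m)+\mu_m\sum_{i=1}^J\|\nabla f_{\pi_m(i)}(W_m)\|\,u^{mJ+i-1}+O(\eta_m\mu_m). \tag{6}$$

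The constants depend only on $J$ and on bounds for $\nabla f_j$ and $\nabla^2f_j$.

*Proof:* The derivative of $T_{\pi,\eta}$ is a product of $J$ matrices of the form $I+O(\eta)$. During one cycle, the runs from $W_m$ with and without momentum remain $O(\mu_m)$ apart. Their gradient terms therefore differ by $O(\eta_m\mu_m)$, and summing the steps gives (6). ∎

The next two lemmas concern $\mathcal S_\varepsilon$. In them, and in the proofs of Theorems 3.2 and 3.3, the constants $c,C$ and those in $O(\cdot)$ are absolute. We take $\varepsilon$ below a small absolute constant and assume

$$\eta_0\le\varepsilon,\qquad N\eta_0\le\tfrac19,\qquad \mu_m\le\varepsilon\eta_m. \tag{7}$$

These conditions hold in both theorems for small $\eta_0$. They give $\eta_{m+1}\ge0.9\,\eta_m$.

Write

$$f_{1}=a(y+\varepsilon x),\quad f_2=a(y-\varepsilon x),\quad f_3=\dots=f_8=b(y),\quad f_9=z(\varepsilon x).$$

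The function $z$ is even, and $z'(t)/t$ lies between two positive constants for $0<|t|\le1$. There is an absolute $\kappa>0$ such that $|a'|,|b'|\ge\kappa$ on $[-3,1]$. Since $\|\nabla f_j\|\le1$ and $|\partial_xf_j|\le\varepsilon$, a step in cycle $m$ has length at most $2\eta_m$ and changes $x$ by at most $2\varepsilon\eta_m$.

Let $W_m=(x_m,y_m)$. Call cycle $m$ *admissible* if $|x_m|\le\eta_m$ and $y_m\in Y$. Call its step on sample 9 *aligned* if that step starts at a point whose first coordinate $x'$ satisfies $|x'-x_m|<|x_m|/2$. We write $u_1^k$ for the first coordinate of $u^k$.

**Lemma 4.2** In an admissible cycle $m$ the following hold.

(i) We have $y_{m+1}\in Y$ and $|y_{m+1}-y^*|\le(1-c\eta_m)|y_m-y^*|+C(\eta_m^2+\mu_m)$.

(ii) With $K_m=\sum_{i=1}^9\|\nabla f_{\pi_m(i)}(W_m)\|\,u_1^{9m+i-1}$,

$$x_{m+1}=x_m+\chi_m+\mu_mK_m+O(\eta_m|x_m|+\eta_m\mu_m), \tag{8}$$

where $\chi_m=O(\varepsilon\eta_m^2)$. Under random reshuffling, $\mathbb E[\chi_m\mid\mathcal F_m]=0$.

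(iii) After a step on a sample $j\le8$, the new direction has $u_1=O(\varepsilon)$. After an aligned step on sample 9, it has $u_1=-\operatorname{sgn}x_m+O(\varepsilon)$.

If all cycles are admissible and $\mu_m/\eta_m\to0$, then $w^k\to(0,y^*)$.

*Proof:* (i) All points of the cycle are within $O(\eta_m)$ of $(0,y_m)$. Thus

$$y_{m+1}=y_m-\eta_m\partial_yE(0,y_m)+O(\eta_m^2+\mu_m),\qquad \partial_yE(0,y)=8\big(g(y)-\tfrac14\big)g'(y).$$

Since $g(y^*)=\frac14$, the ratio $\partial_yE(0,y)/(y-y^*)$ lies in $[c,\frac12]$ on $Y$. This proves the inequality. Its last term is $O(\varepsilon\eta_m)$, so $y_{m+1}\in Y$.

(ii) Let $\chi_m$ be the first coordinate of $T_{\pi_m,\eta_m}(0,y_m)$. Then (8) follows from Lemma 4.1. Samples 1 and 2 contribute $\mp\varepsilon\eta_m(a'(y_m)+O(\eta_m))$ to $\chi_m$, sample 9 contributes $O(\varepsilon\eta_m^2)$, and the others contribute nothing. Hence $\chi_m=O(\varepsilon\eta_m^2)$.

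The reflection $x\mapsto-x$ exchanges $f_1$ and $f_2$ and fixes the other $f_j$. Exchanging samples 1 and 2 in $\pi_m$ therefore changes the sign of $\chi_m$, and its conditional mean is zero.

(iii) For $j\le8$, the sample gradient has norm at least $\kappa$ and first coordinate at most $\varepsilon$ in absolute value. The momentum term has length at most $\varepsilon\eta_m$, which gives the first claim. At an aligned step, the sample gradient $p$ is a positive multiple of $(\operatorname{sgn}x_m,0)$, and $\|\nabla f_9(W_m)\|\le C\|p\|$. The step is therefore $-\eta_m\|p\|\big((\operatorname{sgn}x_m,0)+O(\varepsilon)\big)$.

The final assertion follows from (i), from $\sum\eta_m=\infty$, and from the bounds on $|x_m|$ and on the step lengths. ∎

**Lemma 4.3** Consider random reshuffling with $\mu_k\le\eta_k^2$ for all $k$. There is an absolute constant $C_1$ such that, if cycles $m-1$ and $m$ are admissible and $|x_m|\ge C_1\eta_m^2$, then

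$$\operatorname{sgn}(x_m)\,\mathbb E[K_m\mid\mathcal F_m]\le-\kappa/5.$$

*Proof:* By symmetry, assume $x_m>0$. In either cycle, each step on a sample $3,\dots,9$ changes $x$ by $O(\eta_m^2)$. The two steps on samples 1 and 2 together also change it by $O(\eta_m^2)$. For large $C_1$ it follows that $x_{m-1}\ge x_m/2$, and that in both cycles the step on sample 9 is aligned unless it lies between the steps on samples 1 and 2.

In particular, that step is aligned if it ends cycle $m-1$. By Lemma 4.2(iii), the first term of $K_m$ is at most $C\varepsilon$. Every other term is $O(\varepsilon)$, except the term of the sample that immediately follows sample 9 in cycle $m$, if there is one.

Sample 9 is first, second or third among $\{1,2,9\}$, each with probability $\frac13$. These three samples divide the other six into four gaps. The gap sizes are exchangeable and independent of the relative order of the three, so each gap is nonempty with probability $\frac69$. Put

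$$\Lambda=\tfrac13|a'(y_m)|+\tfrac23|b'(y_m)|.$$

Up to $O(\varepsilon)$, the conditional mean of the exceptional term is $-\Lambda$ if sample 9 is first, at most $\Lambda$ if it is second, and $-\frac23|b'(y_m)|$ if it is third. Consequently

$$\mathbb E[K_m\mid\mathcal F_m]\le-\tfrac29|b'(y_m)|+O(\varepsilon)\le-\kappa/5.\qquad∎$$

We now turn to an arbitrary training set under (A1) and (A3). Constants may depend on the problem. Fix a strict saddle $w^*$ and put $H=\nabla^2E(w^*)$. Let $-\lambda$ be the least eigenvalue of $H$, let $e$ be a corresponding unit eigenvector, let $P$ be the orthogonal projection on its eigenspace, and put $Q=I-P$.

The next lemma shows that reshuffling always produces noise in the direction $e$. The second-order expansion in its proof is standard; see [10, 14].

**Lemma 4.4** There is an open ball $U_0$ about $w^*$ such that, for $w\in U_0$, small $\eta$ and independent uniform permutations $\pi,\pi'$, the vector $\zeta=T_{\pi,\eta}(w)-T_{\pi',\eta}(w)$ satisfies

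$$\mathbb E\zeta=0,\qquad\|\zeta\|\le C\eta^2,\qquad\mathbb E(e\cdot\zeta)^2\ge c\eta^4.$$

*Proof:* Put $p_j=\nabla f_j(w^*)$ and $H_j=\nabla^2f_j(w^*)$. As $(w,\eta)\to(w^*,0)$, Taylor's formula gives

$$T_{\pi,\eta}(w)=w-\eta\nabla E(w)+\eta^2(v_\pi+o(1)),\qquad v_\pi=\sum_{i<k}H_{\pi(k)}p_{\pi(i)}.$$

It suffices to show that $e\cdot v_\pi$ is not constant in $\pi$. If it were, exchanging adjacent samples would give $e\cdot(H_kp_j-H_jp_k)=0$ for all $j,k$. Summing over $k$ and using $\sum_kp_k=0$ yields $\lambda\,e\cdot p_j=0$.

By (A3), each $j$ then satisfies $e\cdot\xi^j=0$ or $g(w^*\cdot\xi^j)=o^j$. In both cases

$$e\cdot H_je=\big[(g')^2+(g-o^j)g''\big](e\cdot\xi^j)^2\ge0,$$

where $g$ and its derivatives are evaluated at $w^*\cdot\xi^j$. Summing over $j$ contradicts $e\cdot He=-\lambda$. ∎

**Lemma 4.5** Let $Z_0=0,Z_1,\dots,Z_B$ be a martingale in $\mathbb R^n$. Suppose that its increments have norm at most $C$ and conditional variance at least $c$ in the direction $e$. There is $\rho\in(0,\frac12)$, depending only on $c$ and $C$, such that with probability at least $\rho$,

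$$e\cdot Z_B\ge\rho\sqrt B\qquad\text{and}\qquad\max_{k\le B}\|Z_k\|\le\sqrt B/\rho.$$

*Proof:* The variable $\Xi=e\cdot Z_B/\sqrt B$ has mean zero and second moment at least $c$. Its fourth moment is bounded by Azuma's inequality. Hölder's inequality then gives $\mathbb E\,\Xi_+=\frac12\mathbb E|\Xi|\ge c_1>0$, and the Paley–Zygmund inequality gives $\mathbb P(\Xi\ge c_1/2)\ge c_2>0$. By Doob's inequality, the bound on the maximum fails with probability at most $C^2\rho^2$. Take $\rho$ small. ∎

The last lemma is the usual invariant cone estimate, with an allowance for momentum. Put $\beta_m=\sup_{k\ge m}\mu_k/\eta_k$.

**Lemma 4.6** Let $A\ge1$ and $\Phi(D)=A\|PD\|-\|QD\|$. There are an open ball $U\subset U_0$ about $w^*$ and a constant $C_A$ such that the following holds for large $m$. If two runs $W,W'$ of (1) use the same permutations from cycle $m$ on, and $\Phi(W_m-W_m')>C_A\beta_m$, then $W_k$ and $W_k'$ cannot both lie in $U$ for all $k\ge m$.

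*Proof:* Choose $\lambda'\in[0,\lambda)$ such that $\|(I-\eta H)Q\|\le1+\lambda'\eta$ for small $\eta$. Put $\gamma=(\lambda-\lambda')/2$ and $\delta=\gamma A/(A+1)^2$. The derivative of $T_{\pi,\eta}$ at $w$ is $I-\eta(H+o(1))$ as $(w,\eta)\to(w^*,0)$. So for small $U$ and large $m$, while both runs are in $U$, the difference $D_k=W_k-W_k'$ satisfies

$$\|D_{k+1}-(I-\eta_kH)D_k\|\le\delta\eta_k\|D_k\|+C\mu_k$$

by (6). The function $\Phi$ is $(A+1)$-Lipschitz. If $\Phi(D_k)\ge0$, then $\|QD_k\|\le A\|PD_k\|$, and hence

$$\begin{aligned}\Phi(D_{k+1})&\ge\Phi(D_k)+\eta_k\big[2\gamma A-(A+1)^2\delta\big]\|PD_k\|-C(A+1)\mu_k\\&\ge\Phi(D_k)+\eta_k\big[\gamma\Phi(D_k)-C(A+1)\beta_m\big].\end{aligned}$$

Take $C_A=2C(A+1)/\gamma$. Induction gives $\Phi(D_{k+1})\ge(1+\gamma\eta_k/2)\Phi(D_k)$. If both runs stayed in $U$, then (3) would give $\Phi(D_k)\to\infty$, which is impossible. ∎

**Proof of Proposition 3.1:** The function $E$ is even in $x$, and $E(0,y)=4(g(y)-\frac14)^2+\text{const}$. At $y^*$ we have $g=\frac14$, $g'=\frac3{16}$ and $g''=\frac3{32}$. Thus $(0,y^*)$ is stationary, and there $E_{xy}=0$, $E_{yy}=\frac9{32}$ and

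$$E_{xx}=\varepsilon^2\Big[2\Big(\frac9{256}-0.72\cdot\frac3{32}\Big)+\frac1{16}\Big]=-\frac{7\varepsilon^2}{3200}.$$

For (A2), let $\theta_1,\dots,\theta_4$ be the values of $\tanh(t/2)$ at $t=y+\varepsilon x,\ y-\varepsilon x,\ y,\ \varepsilon x$. They determine $w$. Each function $(g(t)-o)g'(t)$ is a cubic in $\tanh(t/2)$ with leading coefficient $-\frac18$, so $E_y=E_x=0$ gives two cubic equations in $\theta$. The addition formula gives three more:

$$\theta_1(1+\theta_3\theta_4)=\theta_3+\theta_4,$$
$$(\theta_1+\theta_2)(1+\theta_3^2)=2\theta_3(1+\theta_1\theta_2),\qquad(\theta_1-\theta_2)(1+\theta_4^2)=2\theta_4(1-\theta_1\theta_2).$$

If these five equations had an unbounded solution set in $\mathbb C^4$, their leading forms would have a common zero $\theta\ne0$:

$$\theta_1^3+\theta_2^3+6\theta_3^3=0,\qquad\theta_1^3-\theta_2^3+\theta_4^3=0,\qquad\theta_1\theta_3\theta_4=0,$$
$$\theta_3\big[(\theta_1+\theta_2)\theta_3-2\theta_1\theta_2\big]=0,\qquad\theta_4\big[(\theta_1-\theta_2)\theta_4+2\theta_1\theta_2\big]=0.$$

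If $\theta_1=0$, the fourth, first and second equations give $\theta=0$. Otherwise normalize $\theta_1=1$, so that $\theta_3\theta_4=0$.

- If $\theta_4=0$, then $\theta_2^3=1$ and $\theta_3^3=-\frac13$. The fourth equation gives $|1+\theta_2|=2\cdot3^{1/3}>2$, which is impossible.
- If $\theta_3=0$, then $\theta_2^3=-1$ and $\theta_4^3=-2$. The fifth gives $|1-\theta_2|=2^{2/3}$, whereas $|1-\theta_2|\in\{1,2\}$.

The solution set is thus a bounded complex algebraic set, and so it is finite.

Finally, let $w$ minimize $E$ on a closed disc about the origin. Then $\nabla E(w)+d_0w=0$ for some $d_0\ge0$. Also $\nabla f_j(w)=d_j\,(w\cdot\xi^j-g^{-1}(o^j))\,\xi^j$ with $d_j>0$. So $w$ is a weighted least squares solution of the fixed system $w\cdot\xi^j=g^{-1}(o^j)$ $(1\le j\le 9)$, $x=0$, $y=0$. By Cramer's rule and the Cauchy–Binet formula, such a solution is a convex combination of the solutions of the nonsingular $2\times2$ subsystems [15]. It lies in a compact set independent of the disc, and therefore $E$ attains its minimum. ∎

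**Proof of Theorem 3.2:** Put $r_m=\sqrt\varepsilon\,\eta_m$. We prove by induction on even $m$ that $|x_m|\le r_m$ and that cycles $0,\dots,m$ are admissible. Lemma 4.2 then gives the theorem.

Assume the claim for $m$. Since $|x_{m+1}|\le r_m+18\varepsilon\eta_m\le\eta_{m+1}$, Lemma 4.2(i) shows that cycle $m+1$ is admissible and $y_{m+2}\in Y$. If $|x_m|\le r_m/2$, which includes the case $m=0$, then

$$|x_{m+2}|\le r_m/2+36\varepsilon\eta_m\le0.81\,r_m\le r_{m+2}.$$

Otherwise $m\ge2$, and by symmetry we may assume $x_m>r_m/2$. Throughout cycles $m-1,m,m+1$, the first coordinate stays within $O(\sqrt\varepsilon\,x_m)$ of $x_m$. It is therefore positive, and all three steps on sample 9 are aligned. By Lemma 4.2(iii), every term of $K_m$ and $K_{m+1}$ is at most $C\varepsilon$.

Within cycles $m$ and $m+1$, some step on sample 9 is immediately followed by a step on a different sample. This is true of the step in cycle $m$, unless sample 9 both ends cycle $m$ and begins cycle $m+1$; in that case it is true of the step in cycle $m+1$. The corresponding term is at most $-\kappa+C\varepsilon$. Using (8), $\mu_{m+1}\ge0.81\mu_m$ and $\mu_m\ge\eta_m^2$, we obtain

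$$0<x_{m+2}\le x_m-\kappa\mu_{m+1}+O(\varepsilon\mu_m+\sqrt\varepsilon\,\eta_m^2)\le r_m-\tfrac12\kappa\eta_m^2.$$

By (3), $r_m-r_{m+2}\le2N\sqrt\varepsilon\,\eta_m^2\le2\sqrt{c_0}\,\eta_m^2$. For small $c_0$ this gives $x_{m+2}\le r_{m+2}$. ∎

**Proof of Theorem 3.3:** We use an exponential drift argument in the manner of Hajek [16]. Put

$$X_m=\frac{x_m}{\varepsilon\eta_m^{3/2}},\qquad\nu_m=\frac{\mu_m}{\varepsilon\eta_m^{3/2}},\qquad\delta=\sup_m\frac{\sqrt{\eta_m\ell_m}}\varepsilon.$$

By (4), we may assume that $\ell_0\ge1$ and that $\delta$ is below any prescribed absolute constant. Condition (5) becomes

$$C_0(1+N)\eta_m\sqrt{\ell_m}\le\nu_m\le\sqrt{\eta_m}/\varepsilon. \tag{9}$$

Let $\sigma=\inf\{m:X_m^2>\ell_m\}$. For $m<\sigma$ we have $|x_m|\le\eta_m$, so these cycles are admissible. By Lemma 4.2 it suffices to prove $\mathbb P(\sigma<\infty)\le\eta_0$.

Let $m<\sigma$ and $d_m=X_{m+1}-X_m$. The factor $\omega_m=(\eta_m/\eta_{m+1})^{3/2}$ lies in $[1,1+2N\eta_m]$. From (8),

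$$d_m=\omega_m\Big(\frac{\chi_m}{\varepsilon\eta_m^{3/2}}+\nu_mK_m\Big)+O\big((1+N)\eta_m\sqrt{\ell_m}+\eta_m\nu_m\big).$$

By (7) and (9), the remainder is $O((C_0^{-1}+\varepsilon)\nu_m)$. Hence

$$|d_m|\le C(\sqrt{\eta_m}+\nu_m)\le2C\sqrt{\eta_m}/\varepsilon. \tag{10}$$

In particular $|X_1|\le1$. For large $C_0$ and small $\varepsilon_0$, Lemmas 4.2(ii) and 4.3 give

$$X_m\,\mathbb E[d_m\mid\mathcal F_m]\le-c\,\nu_m|X_m|\qquad\text{if }1\le m<\sigma\text{ and }|X_m|\ge C_1\sqrt{\eta_m}/\varepsilon. \tag{11}$$

Let $V_m=\exp(3X_m^2)$ and $1\le m<\sigma$. By (10), $(1+|X_m|)|d_m|=O(\delta)$, so Taylor's formula yields

$$\mathbb E[V_{m+1}\mid\mathcal F_m]-V_m\le V_m\Big\{6X_m\mathbb E[d_m\mid\mathcal F_m]+C(1+X_m^2)(\eta_m+\nu_m^2)\Big\}.$$

If $|X_m|\ge1$, then (11) applies. By (9), the second term in braces is at most

$$2C|X_m|\sqrt{\ell_m}\,(\eta_m+\nu_m^2)\le2C(C_0^{-1}+\delta)\,\nu_m|X_m|.$$

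The expression in braces is then nonpositive for large $C_0$ and small $\delta$.

If $|X_m|<1$, the second term is $O(\eta_m/\varepsilon^2)$. The first is nonpositive when (11) applies, and is $O(\eta_m/\varepsilon^2)$ otherwise by (10). In all cases,

$$\mathbb E[V_{m+1}\mid\mathcal F_m]\le V_m+C\eta_m/\varepsilon^2.$$

Now stop the process $V_m/t_m^3$ at $\sigma$. Its value at $m=1$ is at most $\exp(3)\,\eta_0^3$, and its value at $\sigma$ exceeds $1$. Since $t_m$ increases,

$$\mathbb P(\sigma<\infty)\le\exp(3)\,\eta_0^3+\frac C{\varepsilon^2}\sum_m\frac{\eta_m}{t_{m+1}^3}\le\exp(3)\,\eta_0^3+\frac C{\varepsilon^2}\int_{1/\eta_0}^\infty\frac{dt}{t^3}\le\eta_0$$

for small $\eta_0$. ∎

**Proof of Theorem 3.4:** We show that every strict saddle $w^*$ has an open neighbourhood $U$ such that, for each $m_0$, the event

$$G=\{W_k\in U\text{ for all }k\ge m_0\}$$

has probability zero. Countably many such neighbourhoods cover all strict saddles, so this proves the theorem.

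*Choice of constants.* Let $c,C$ be the constants of Lemma 4.4, and let $\rho$ be given by Lemma 4.5 for $c/16$ and $C$. By Lemma 4.1, there is $L\ge 1$ such that the difference $D_k=W_k-W_k'$ of any two runs satisfies

$$\big\|D_{k+1}-D_k-\big(T_{\pi_k,\eta_k}(W_k)-T_{\pi_k',\eta_k}(W_k)\big)\big\|\le L(\eta_k\|D_k\|+\mu_k). \tag{12}$$

Put $h=\min\{1/N,\ \rho^2/(8L)\}$ and $A=2\rho^{-2}+3$, and take $U$ from Lemma 4.6.

For large $m\ge m_0$, define

$$R=\Big\lfloor\frac{\ell_m}{\log(1/\rho)}\Big\rfloor,\qquad B=\Big\lfloor\frac h{R\eta_m}\Big\rfloor,\qquad m^+=m+RB,\qquad s=\rho R\sqrt B\,\eta_m^2.$$

Both $R$ and $B$ tend to infinity, so $h/2\le RB\eta_m\le h$. By (3), $\eta_m/2\le\eta_k\le\eta_m$ for $m\le k\le m^+$. Moreover, $s$ is at least a constant multiple of $\eta_m^{3/2}\sqrt{\ell_m}=\psi_m/\eta_m$. The latter is asymptotic to an eventually decreasing sequence, so $\mu_m=o(\psi_m)$ implies

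$$\beta_m=o(s). \tag{13}$$

*Separating two runs.* Let a second run $W'$ have the same initial weights as $W$. It uses fresh independent uniform permutations $\pi_k'$ for $m\le k<m^+$, and the permutations of $W$ in all other cycles. Put $\widehat W_k=W_k$ if $W_k\in U$, and $\widehat W_k=w^*$ otherwise. By Lemma 4.4,

$$Z_k=\sum_{i=m}^{k-1}\big(T_{\pi_i,\eta_i}(\widehat W_i)-T_{\pi_i',\eta_i}(\widehat W_i)\big),\qquad m\le k\le m^+,$$

is a martingale for the joint filtration of the two runs. Apply Lemma 4.5 conditionally to the increments of $Z_k/\eta_m^2$ on each of $R$ consecutive blocks of length $B$. Given $\mathcal F_m$, the event

$$e\cdot Z_{m^+}\ge s,\qquad\max_{m\le k\le m^+}\|Z_k\|\le s/\rho^2 \tag{14}$$

has probability at least $\rho^R\ge1/t_m$.

We claim that on (14) the event $G$ cannot hold for both runs. Suppose that it does. Then $\widehat W_k=W_k$ for $k\ge m$. Since $D_m=0$, summing (12) shows that $\Gamma=\max_{m\le k\le m^+}\|D_k-Z_k\|$ satisfies

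$$\Gamma\le Lh\,(\Gamma+s/\rho^2+\beta_m).$$

By (13) and the choice of $h$, we have $\Gamma\le s/2$ for large $m$. Hence $\|PD_{m^+}\|\ge s/2$ and $\|QD_{m^+}\|\le s/\rho^2+s/2$. It follows that

$$\Phi(D_{m^+})\ge s>C_A\beta_{m^+},$$

which contradicts Lemma 4.6 and proves the claim.

*Conclusion.* Let $\phi_k=\mathbb P(G\mid\mathcal F_k)$, a function of the first $k$ permutations, and let $\phi_k'$ be the same function evaluated on the second run. The event (14) is determined before cycle $m^+$. Averaging the claim over the common later permutations gives $\phi_{m^+}+\phi'_{m^+}\le1$ on (14). The two runs have the same conditional law given $\mathcal F_m$, so

$$\mathbb P\big(\phi_{m^+}\le\tfrac12\mid\mathcal F_m\big)\ge\frac1{2t_m}.$$

Take $m_1$ large and put $m_{i+1}=m_i^+$. Then $t_{m_i}\le t_{m_1}+ih$, and therefore $\sum_i1/t_{m_i}=\infty$. By the conditional Borel–Cantelli lemma, almost surely $\phi_{m_i}\le\frac12$ infinitely often. By Lévy's zero–one law, $\phi_k\to\mathbf 1_G$ almost surely. Thus $\mathbb P(G)=0$. ∎

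**Proof of Corollary 3.5:** Part (i) follows from Theorem 3.4, because $\ell_m\to\infty$. In part (ii), Theorem 3.2 covers $1<q\le2$. For $2<q<5/2$, condition (5) holds for small $\eta_0$ by (4). For $\mu_m=c\psi_m$, choose $\varepsilon\le\min\{\varepsilon_0,\ c/(C_0(1+N))\}$; then (5) again holds for small $\eta_0$ by (4). Theorem 3.3 applies in both cases, and Proposition 3.1 supplies (A2). ∎

## 5. Conclusions

The momentum term of [1] is asymptotically negligible compared with the gradient step, yet it changes which stationary points can be limits. On $\mathcal S_\varepsilon$ with small $\varepsilon$ and $\eta_0$, random reshuffling from zero weights converges to the saddle with probability at least $1-\eta_0$ when this term is present, and with probability zero when it is removed. For the harmonic learning rate, the boundary between the two behaviours is of order $m^{-5/2}\sqrt{\log\log m}$. Replacing $\eta_m^2$ by $\eta_m^{5/2}$ in the momentum coefficient restores saddle avoidance for sigmoid neurons, and no exponent in $(1,5/2)$ does so for all training sets.

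The negative results are worst-case statements. The example contains a sample that is fitted exactly at the saddle, and the set of initial weights that we prove to be trapped narrows as $\eta_0\to0$. Theorem 3.4 excludes strict saddles as limits but does not assert that a limit exists. We have not determined whether the exponent $2$ is safe for generic training data, or what the threshold is for networks with hidden layers.
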